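# RECEPTIVE-FIELD THRESHOLDS FOR FLOW-BASED MCMC DEEP IN AN ORDERED PHASE

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned proposals can move a Markov chain between the phases of a lattice model. We determine how far such a proposal must see. The target is the $\phi^4$ model on a torus of even side $L$ in dimension $d\ge2$, with sufficiently deep wells, sufficiently low temperature and a field of order $L^{-d}$. We ask for the smallest receptive radius at which bounded observables have uniformly bounded asymptotic variance after Metropolis–Hastings (MH) correction. Up to constant factors, it is $L$ for one flow, $(L\log L)^{1/d}$ for a mixture of two flows, and $\log L$ for two flows combined with single-site updates. The lower bounds hold for every rule that selects among the components. At logarithmic radius, a mixture can have vanishing Kullback–Leibler (KL) error while its MH chain has stretched-exponentially large variance. One single-site update per $L^d$ steps, on average, then restores the variance of independent sampling. The flows are explicit, but we do not bound the network width or training effort needed to realize them.

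## 1 Introduction

Anonymous (2027) samples a two-phase $\phi^4$ model with convolutional normalizing flows and local updates. Mixtures with one component per phase pass all 40 mixing checks, whereas matched single flows pass 8. The accompanying theory takes the components as given and controls estimation variance through their $\chi^2$ error.

This leaves three questions. Does a phase label provide something that a single local flow cannot learn? Can local components achieve small $\chi^2$ error on a large lattice? Are local updates still useful when nearly every global proposal is accepted?

We answer all three for the same family of models, deep in its ordered phase. The resource we measure is the *receptive radius*, the distance over which a proposal's input noise can influence its output. For convolutional coupling flows with filters of fixed size, a lower bound on this radius is a lower bound on depth, whatever the width or training method.

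**Table 1:** Smallest radius giving uniformly bounded asymptotic variance for all observables bounded by one, under assumption (2).

| Proposal | Global moves only | With single-site updates |
|---|---|---|
| One flow | $\Theta(L)$ | $\Theta(L)$ |
| Mixture of two flows | $\Theta((L\log L)^{1/d})$ | $\Theta(\log L)$ |

The intermediate scale comes from rare states that contain both phases. The target pays only for the interface, so such states have probability $e^{-O(L^{d-1})}$. A component of radius $R$ must instead choose the wrong phase in about $(L/R)^d$ independent places. If it fits its own phase, each wrong choice costs a power of $L$. The two costs balance when $(L/R)^d\log L\asymp L^{d-1}$. Below this scale the proposal underrepresents interfaces, and MH rejects for a very long time whenever it reaches one.

**Contributions.** We prove the four entries of Table 1 (Theorem 1). For the matching upper bounds, we construct flows that reproduce rare interfaces often enough to control $\chi^2$ error (Proposition 4). In the same regime, we show that local updates repair *any* proposal that overlaps both phases. The variance is then polynomial in the volume and the inverse overlap, with no assumption on the tails of the importance weights (Theorem 2).

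## 2 Related work

**Flow-assisted lattice sampling.** Flows provide independence proposals for lattice fields (Albergo et al., 2019), and mixtures address multiple phases (Hackett et al., 2025). Volume scaling has mainly been assessed empirically (Abbott et al., 2022). Kim-Morgen et al. (2026) find the history length that a finite-state autoregressive model needs for *exact* representation. That threshold does not depend on temperature. Ours concern approximate proposals after MH correction and are driven by phase coexistence.

**Limits of local generation.** The single-flow bound is a light-cone argument, familiar from quantum circuits (Bravyi et al., 2006; Xun et al., 2026). Van den Berg & Steif (1999), building on Marton & Shields (1994), use the mismatch between surface-order and volume-order large deviations to rule out finitary codings of the Ising plus phase. We quantify this obstruction in finite volume and show that the resulting scale is attained. Layered constructions from patches of logarithmic size appear in Brandão & Kastoryano (2019), under clustering and Markov assumptions and with trace-distance error. An error bound of that kind does not control MH variance.

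**Local moves within a phase.** Gabrié et al. (2022) and Samsonov et al. (2022) combine local and learned global kernels. Gheissari & Sinclair (2021) analyze Ising dynamics started from a random ground state. Galanis & Štefankovič (2026) obtain weak Poincaré inequalities for low-temperature Ising and hard-core models from disagreements between equilibrium samples. Our within-phase inequality also uses two samples. It treats continuous spins and has no exceptional set, so it must cover macroscopic interfaces. The proofs use cluster swapping (van den Berg, 1993; Sheffield, 2005), encoding by a complementary configuration (Jerrum & Sinclair, 1989), and Peierls and chessboard estimates (Fröhlich et al., 1978).

## 3 Receptive radius under MH correction

**The target.** Let $d\ge2$ be the lattice dimension, let $L$ be even, and put $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. With $V(t)=\frac14(t^2-1)^2$, define on $\mathbb R^\Lambda$

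$$E(x)=\kappa\sum_{ij}(x_i-x_j)^2+\sum_iV(x_i),\qquad \pi(x)\propto\exp\Big\{-\beta E(x)+\frac\eta N\sum_ix_i\Big\}.\tag{1}$$

The first sum runs over nearest-neighbor edges. Throughout, $\kappa,\beta$ and $\eta\in\mathbb R$ are fixed, with

$$0<\kappa\le\kappa_0(d),\qquad J:=\beta\kappa\ge J_0(d),\tag{2}$$

for a small constant $\kappa_0$ and a large constant $J_0$. All statements concern sufficiently large even $L$. Positive constants $c,C$ depend only on $d$, while $c_*,C_*$ may also depend on $\kappa,\beta,\eta$. Distances use the $\ell^\infty$ norm.

**Proposals and kernels.** A distribution has *radius $R$* if it is the law of $T(Z)$, where the $Z_j$, $j\in\Lambda$, are independent and $T(Z)_i$ depends only on the $Z_j$ within distance $R$ of $i$. It is a *flow of radius $R$* if, in addition, $Z$ is standard Gaussian and $T$ is a diffeomorphism whose inverse has the same locality.

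A *global kernel with components* $r_1,\dots,r_K$ is any $\pi$-reversible kernel satisfying

$$M(x,A\setminus\{x\})\le\sum_{a=1}^Kr_a(A)\qquad\text{for all }x,A.\tag{3}$$

This includes independent mixing, scalar switching, hard routing and arbitrary state-dependent gating. Write $M_q$ for independence MH with proposal $q$, and $W=\pi/q$. Let $P$ resample one uniformly chosen site from its conditional law. We study

$$H_\lambda=(1-\lambda)P+\lambda M,\qquad \overline{\operatorname{avar}}(H)=\sup_{|f|\le1}\operatorname{avar}(f,H),$$

where $\operatorname{avar}(f,H)=\lim_n n\operatorname{Var}(n^{-1}\sum_{t\le n}f(X_t))$ for the stationary chain.

**Theorem 1** (Three receptive-field thresholds)**.** *Assume (2).*

*(a) One component. If $M$ has one component of radius $R\ge1$, then for every $\lambda\in[0,1]$,*

$$\overline{\operatorname{avar}}(H_\lambda)\ge c_*\exp\big(c\min\{(L/R)^d,L^{d-1}\}\big)-1.$$

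*A flow of radius $L/2$ represents $\pi$ exactly.*

*(b) Mixtures without local moves. There is a mixture $q$ of two flows of radius $C(L\log L)^{1/d}$ such that $\chi^2(\pi\|q)\to0$ and, uniformly over $|f|\le1$,*

$$\operatorname{avar}(f,M_q)\le\operatorname{Var}_\pi f+o(1).$$

*Conversely, $\overline{\operatorname{avar}}(M)\ge\exp(L^{1/5})$ if $M$ has two components of radius at most $c_*(L\log L)^{1/d}$, or at most $N$ components of radius at most $c_*(L/\log^2L)^{1/d}$.*

*(c) Mixtures with local moves. There is a mixture $q$ of two flows of radius $C_*\log L$ such that $\mathrm{KL}(\pi\|q)\to0$ and, with $M=M_q$,*

$$\operatorname{avar}(f,H_\lambda)\le(2/\lambda-1)\operatorname{Var}_\pi f+o(1),$$

*uniformly over $|f|\le1$ and $\frac12\le\lambda\le1-\frac1N$. Conversely, if $M$ has at most $N$ components of radius at most $c_*\log L$, then $\overline{\operatorname{avar}}(H_\lambda)\ge\exp(L^{1/5})$ for every $\lambda$.*

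**Two slow kernels can form an efficient sampler.** The mixture in part (c) has mean acceptance tending to one. Part (b) nevertheless gives $\overline{\operatorname{avar}}(M_q)\ge\exp(L^{1/5})$, so neither the likelihood nor the acceptance rate detects the failure. Part (a) with $\lambda=0$ gives $\overline{\operatorname{avar}}(P)\ge\exp(cL^{d-1})$. With $\lambda=1-1/N$, their combination has variance at most $\operatorname{Var}_\pi f+o(1)$.

**Why local moves remove the need for tail coverage.** Let $\sigma_i=\operatorname{sign}x_i$ and $\bar\sigma=N^{-1}\sum_i\sigma_i$. The phases are $\Omega_+=\{\bar\sigma\ge0\}$ and $\Omega_-=\{\bar\sigma<0\}$. The next result makes no locality assumption on the proposal.

**Theorem 2** (Overlap with both phases suffices)**.** *Assume (2). Let $q$ be any proposal density, $M=M_q$, and $\frac12\le\lambda\le1-\frac1N$. With $\rho=\min_a\int_{\Omega_a}\min(\pi,q)$,*

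$$\overline{\operatorname{avar}}(H_\lambda)\le N^{C_*}\rho^{-2}.$$

*If $\varepsilon=\|\pi-q\|_{\rm TV}\le1/N$, then for all $|f|\le1$,*

$$\operatorname{avar}(f,H_\lambda)\le(2/\lambda-1)\operatorname{Var}_\pi f+N^{C_*}\varepsilon^{1/6}.$$

The proof rests on an inequality for $P$ alone. Write $\mathcal E_H(g)=\langle g,(I-H)g\rangle_\pi$.

**Proposition 3** (Relaxation within a phase)**.** *Assume (2). For bounded $g$, let $\hat g=\pi(g\mid\Omega_a)$ on $\Omega_a$. Then*

$$\|g-\hat g\|_{L^{6/5}(\pi)}\le N^{C_*}\sqrt{\mathcal E_P(g)}.$$

An exponent below two allows rare interfaces to be long-lived, provided their lifetime is small compared with their inverse probability.

## 4 Constructing the proposal components

Fix an integer $R$ with $2\log N\le R\le L^{3/4}$, and let $0<\delta\le N^{-2}$. Ties in majority signs are resolved as $+$.

**Step 1: tile the lattice.** Split each coordinate cycle into $10\lfloor L/(10R)\rfloor$ intervals with lengths between $R$ and $2R$, and color them periodically with ten colors. Products of intervals are *tiles*. Their colors divide $\Lambda$ into $D=10^d$ layers $F_1,\dots,F_D$.

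For a tile $B$, let $Q$ and $\bar Q$ contain the sites within distance $3R$ and $3R+1$ of $B$. The boxes $\bar Q$ of one layer are disjoint. Let $O_n$ be the complement of the boxes $Q$ of layer $n$. Both $F_n$ and $O_n$ have at least $cN$ sites.

**Step 2: generate the layers in order.** At layer $n$, the field is known on $S=F_1\cup\dots\cup F_{n-1}$. A tile $B$ is generated by one of three rules.

- *Rule $b\in\{+,-\}$.* Draw from the Gibbs law on $Q\setminus S$, given $x_{S\cap Q}$ and the constant value $bN$ outside $Q$. Keep the values on $B$.
- *Rule $0$.* Let $\Gamma_B$ be the set of neighbors of $B$ outside $S\cup B$. Draw temporary independent values on $\Gamma_B$ with density proportional to $e^{-\theta_1\beta V}$. Then draw $x_B$ from the Gibbs law given its neighbors. The constant $\theta_1(d)>0$ is fixed in Appendix A.3.

Component $r_a$ uses rules $a$, $-a$ and $0$ with probabilities $1-2\delta$, $\delta$ and $\delta$, independently across tiles. Rule $-a$ covers the inside of a large droplet, and rule $0$ covers its interface.

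Each tile has a smooth positive conditional density. Its triangular transport from Gaussian noise (Rosenblatt, 1952) uses only values within distance $5R$. Hence $r_a$ is a flow of radius $5DR$, built from $D$ block-coupling layers.

**Step 3: set the weights.** Let $v_a$ be the $\pi$-probability that the majority sign on $O_1$ is $a$, and put $q=v_+r_++v_-r_-$. When $\eta=0$, the two components are mirror images under $x\mapsto-x$.

**Proposition 4** (Accuracy of the construction)**.** *Under (2),*

$$\varepsilon:=\|\pi-q\|_{\rm TV}\le2N\delta+Ce^{-R},\qquad \mathrm{KL}(\pi\|q)\le C_*N\log(1/\delta)\sqrt\varepsilon.$$

*If $\delta=N^{-2}$ and $R^d\ge L\log L$, then also $\pi(W^2)\le C_*$.*

## 5 Limitations

We do not cover the whole ordered phase or the critical point. In particular, we do not claim that (2) holds at the values $\kappa=.2$, $\beta=3$ used by Anonymous (2027). Variance is measured per step and for bounded observables. The upper bounds concern representation and do not control the cost of fitting or evaluating the tile densities. Our local kernel is a heat bath, and we do not treat Hamiltonian updates. Networks with global pooling have radius of order $L$, so the lower bounds do not restrict them.

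## 6 Conclusion

Deep in the ordered phase, labels and local moves remove different obstructions. One shared bit supplies long-range order and lowers the required radius from $L$ to $(L\log L)^{1/d}$. Local moves remove the interfaces that the components underrepresent and lower it further to $\log L$.

## A Proofs

### A.1 Standard tools and moment bounds

**Variance.** For a reversible kernel $H$ (Kipnis & Varadhan, 1986),

$$\operatorname{avar}(f,H)=2\sup_{g\text{ bounded}}\frac{\operatorname{Cov}_\pi(f,g)^2}{\mathcal E_H(g)}-\operatorname{Var}_\pi f.\tag{A.1}$$

**Isoperimetry.** Let $\partial A$ denote the edge boundary of $A$. Join all ordered pairs of sites by shortest paths, chosen translation-invariantly. Each edge is used $NL/4$ times, so

$$|\partial A|\ge8|A|(N-|A|)/(NL).\tag{A.2}$$

We also use $|A|\le C|\partial A|^{d/(d-1)}$. This holds for finite subsets of $\mathbb Z^d$. It also holds for sets occupying at most $3/4$ of a torus or of a box of bounded aspect ratio, with the boundary taken inside the box (see Bollobás & Leader, 1991).

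**Cluster swapping.** Let $y,y'$ be independent fields with pair energy $J(y_i-y_j)^2$ and arbitrary single-site terms, and put $u=y-y'$. Using independent uniforms $U_{ij}$, declare the edge $ij$ *open* if

$$U_{ij}<p_{ij}:=1-e^{-2J(u_iu_j)_+}.$$

Exchanging $y$ and $y'$ at one end of an edge multiplies its Boltzmann factor by $e^{-2Ju_iu_j}$. The joint weight of a closed edge is the smaller of the two factors, so it is unchanged by an exchange at either end. The weight of an open edge is unchanged by an exchange at both ends. Thus exchanging the fields on a union of open clusters preserves the joint density, provided their single-site terms agree there.

Let $s_A(x)$ count the edges meeting $A$ across which $x$ changes sign. Let $\pi_0$ be the target at $\eta=0$.

**Lemma A.1.** *For every $A\subset\Lambda$,*

$$\mathbb E_\pi\exp\Big(3.8Js_A(x)+\frac\beta2\sum_{i\in A}V(x_i)\Big)\le C^{|A|}.\tag{A.3}$$

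*The density of $x_A$ at $y$, given any other coordinates, is at most $\prod_{i\in A}C\sqrt\beta(1+|y_i|)$. Every event $\mathcal A$ satisfies $\pi(\mathcal A)\ge c_*\pi_0(\mathcal A)^2$ and $\pi_0(\mathcal A)\ge c_*\pi(\mathcal A)^2$.*

*Proof.* Split $E$ symmetrically into nonnegative terms $E_\square$ indexed by unit cubes. The measure $\pi$ is reflection positive through planes of sites. For any family $\mathcal Q$ of unit cubes, the chessboard estimate gives

$$\mathbb E_\pi\prod_{\square\in\mathcal Q}e^{.98\beta E_\square}\le\big(Z(.02\beta)/Z(\beta)\big)^{|\mathcal Q|/N},$$

where $Z$ normalizes (1). Dropping the pair terms gives $Z(.02\beta)\le(C/\sqrt\beta)^N$. Restricting to $|x_i-1|\le\beta^{-1/2}$ gives $Z(\beta)\ge(c/\sqrt\beta)^N$.

Since $(|t|-1)^2\le4V(t)$, a sign change has $(x_i-x_j)^2\ge3.9-C(V(x_i)+V(x_j))$. Taking all cubes that meet $A$ or its neighbors proves (A.3) for small $\kappa$.

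Let $\mathcal H$ be the conditional Hamiltonian of $x_A$ given the rest. For $|t_i|\le1$,

$$\mathcal H(y+t)+\mathcal H(y-t)-2\mathcal H(y)\le C\beta\sum_i(1+|y_i|)^2t_i^2.$$

Integrating $e^{-\mathcal H(y+t)}$ over such $t$, and pairing $t$ with $-t$, proves the density bound. Averaging extends it to partial conditioning.

Finally, (A.3) and Jensen's inequality bound each exponential moment of $N^{-1}\sum|x_i|$ uniformly in $L$. The last claim follows from Cauchy–Schwarz. ∎

### A.2 Defects and islands

Let $x,x'$ each have law $\pi$, with signs $\sigma,\sigma'$ and any coupling. Let the $U_e$ be independent uniforms. Let $z$ be a field with $\mathbb E\exp(\frac\beta8\sum_Az_i^2)\le C^{|A|}$ for all $A$. We take $z=0$ except in Appendix A.3. Put

$$\zeta_i=c_0\Big[\beta\sum_{\operatorname{dist}(i,j)\le1}\big(V(x_j)+V(x'_j)+z_j^2\big)+Js_{\{i\}}(x)+Js_{\{i\}}(x')+\sum_{e\ni i}\log\frac1{U_e}\Big].$$

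For a small $c_0(d)$, Hölder's inequality gives

$$\mathbb E\exp\sum_{i\in A}\zeta_i\le C^{|A|}.\tag{A.4}$$

Call $i$ a *defect* if $\zeta_i\ge t_0$. We choose $t_0(d)$ large, then $J_0$ large and $\kappa_0$ small. The constants $C$ in the cost bounds below do not depend on $t_0$. Both ends of every sign change of $x$ or $x'$ are defects. We also have:

> (∗) If $i$ is not a defect and $|u|\le C\sqrt{t_0/\beta}$ at $i$ and its neighbors, then every edge at $i$ is closed.

Indeed, $p_e\le C\kappa t_0\le e^{-t_0/c_0}<U_e$.

Fix an integer $\ell$ with $\log N\le\ell\le L^{3/4}$. Group the defects into *components* by joining sites at distance one, including diagonally. All other uses of connectivity and adjacency refer to nearest neighbors.

For a component $\mathcal K$ of diameter less than $\ell$, its *exterior* is the connected part of $\Lambda\setminus\mathcal K$ containing the outside of its bounding box. Its *hull* is the complement of its exterior. *Islands* are the maximal hulls of components with at most $\ell$ sites. Let $\mathcal L$ be the set of defects outside islands.

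Every coordinate line that meets the hull of $\mathcal K$ meets $\mathcal K$. Thus the hull has at most $\ell|\mathcal K|$ sites, and at most $d\ell$ lines meet an island.

**Lemma A.2.**

1. *Islands are disjoint, and adjacent neither to each other nor to $\mathcal L$. The set $\mathcal L$ is a union of components with more than $\ell$ sites.*
2. *There is a sign field $\tau$, equal to $\sigma$ outside islands, whose sign changes are exactly those of $\sigma$ within $\mathcal L$. The same holds for a field $\tau'$ and $\sigma'$.*
3. *Fix $b\in\{+,-\}$. Suppose each site of a connected set is a defect or has $(\sigma_i,\sigma'_i)\ne(b,b)$. Then the set lies in one island or in $\mathcal W^b:=\mathcal L\cup\{\tau\ne b\}\cup\{\tau'\ne b\}$.*

*Proof.* (1) Another component $\mathcal K'$ lies in one connected part of $\Lambda\setminus\mathcal K$, because its diagonal steps can be filled in without meeting $\mathcal K$. If $\mathcal K'$ lies in the hull of $\mathcal K$, so does its own hull.

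Suppose instead that each lies in the other's exterior. Every site of the hull of $\mathcal K$ is then joined to $\mathcal K$ while avoiding $\mathcal K'$, so the two hulls are disjoint. An edge leaving the hull of $\mathcal K$ starts in $\mathcal K$ and ends at a non-defect. This proves non-adjacency.

(2) Take a component inside an island. Its sign-change edges meet every unit square an even number of times, since the defects of a square belong to one component. They are therefore the sign changes of a field equal to $+1$ outside the bounding box, and hence on the exterior. Multiply $\sigma$ by all these fields.

(3) A site of the set outside $\mathcal W^b$ lies in an island. Its neighbors are outside $\mathcal L$ and have the same values of $\tau$ and $\tau'$, so they are also outside $\mathcal W^b$. Connectivity and (1) finish the proof. ∎

Let $s,s'\le d|\mathcal L|$ count the sign changes of $\tau,\tau'$. Call $(\mathcal L,\tau,\tau')$ the *pattern*. Call a fixed set $F$ *crowded* if islands cover at least $|F|/1000$ of its sites.

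**Lemma A.3.** *For any given $b_0(d)$ and sufficiently large $t_0$,*

$$\Pr(\mathcal L\ne\emptyset)\le e^{-\ell},\qquad \mathbb Ee^{b_0|\mathcal L|+3.6Js}\le2,\qquad \Pr(F\text{ is crowded})\le e^{-c|F|/\ell}.$$

*The middle bound also holds for $s'$. The weights $e^{-C(1+|\mathcal L|)}$ sum to at most one over all patterns.*

*Proof.* By (A.4), all sites of a set $A$ are defects with probability at most $p^{|A|}$, where $p=Ce^{-t_0}$. At most $C^n$ possible components of size $n$ contain a given site. For small $t(d)$, summing over the possible values $A$ of $\mathcal L$ therefore gives

$$\sum_At^{|A|}\le\exp\Big(N\sum_{n>\ell}(Ct)^n\Big)\le1+e^{-\ell}.$$

This proves the first bound. It also proves the last claim, since each $A$ supports at most $4^{1+d|A|}$ patterns. By (A.3) and Hölder's inequality, the event $\mathcal L=A$ contributes at most $(Ce^{b_0}p^{1/19})^{|A|}$ to the expectation. This proves the second bound.

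Let $I$ be the union of the islands. Bound $e^{|I\cap F|/\ell}$ by a product over components with at most $\ell$ sites, expand the product, and use $e^t-1\le te^t$. This gives

$$\log\mathbb Ee^{|I\cap F|/\ell}\le\sum_{|\mathcal K|\le\ell}(ep)^{|\mathcal K|}\frac{|\operatorname{hull}(\mathcal K)\cap F|}{\ell}\le\frac{Cp|F|}{\ell}.$$

Markov's inequality proves the third bound. ∎

We record two consequences. If $|\bar\sigma|\le\frac12$ and $\Lambda$ is not crowded, then (A.2) gives $s\ge cL^{d-1}$. Taking $\ell=\lceil\log N\rceil$ yields

$$\pi(|\bar\sigma|\le\tfrac12)\le e^{-cL^{d-1}}.\tag{A.5}$$

In particular, symmetry of $\pi_0$ and Lemma A.1 give $\pi(\pm\bar\sigma>\frac12)\ge c_*$.

Next, suppose codes $\alpha$ have weights $w_\alpha$ of total mass at most one and determine site sets $A_\alpha$. Then, simultaneously for all codes,

$$\sum_{i\in A_\alpha}\zeta_i\le C|A_\alpha|+\log(1/w_\alpha)+\Xi,\qquad \Xi\ge0,\quad\mathbb Ee^\Xi\le2.\tag{A.6}$$

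To see this, take $e^\Xi=1+\sum_\alpha w_\alpha\exp(\sum_{A_\alpha}\zeta_i-C|A_\alpha|)$ and use (A.4).

### A.3 Proof of Proposition 4

Fix a layer $n$, take $\ell=R$, and let $\mathcal F$ be generated by $x_{S\cup O_n}$. Set $\theta=1/(8D)$ and $\theta_1=c_0\theta/2$. Write $r_{a,n}$ for the conditional density of layer $n$ under $r_a$. Let $a(x)$ be the majority sign on $F_1$. Lemmas A.1 and A.3 give $v_\pm\ge c_*$.

**Auxiliary fields.** Given $\mathcal F$, draw a triple $(x',y^+,y^-)$ on each $Q\setminus S$, independently across tiles and independently of $x$. Here $x'$ has the conditional law of $x$, and $y^b$ has the Gibbs law of rule $b$. Set $x'=x$ elsewhere, so that $x'\sim\pi$. Set $y^\pm=x$ on $S\cap Q$.

If $|x_i|\le N$ throughout $O_n$, ferromagnetic monotonicity lets us arrange $y^-\le x'\le y^+$. In that case put $z_i=\max\{0,y_i^+-1,-y_i^--1\}$ within distance $2R$ of the layer's tiles. In all other cases put $z_i=0$.

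We check the required moment bound for $z$. Given such $x_{O_n}$, the fields $y^+$ are independent across boxes. Each is stochastically dominated by the Gibbs law on $Q$ with boundary value $N$. Define $V_+$ by $V_+'(t)=\min\{V'(t),2(t-1)\}$. Then $V_+''\ge2$ and $V-V_+$ is nondecreasing. By the FKG inequality, replacing $V$ with $V_+$ gives a still larger law $\nu$.

Under $\nu$, strong log-concavity makes the centered field sub-Gaussian with variance proxy $1/(2\beta)$. Let $\mu_i=\nu(y_i)-1$. Integration by parts gives

$$\nu(V_+'(y_i))+2\kappa\sum_{j\sim i}(\mu_i-\mu_j)=\eta/(N\beta).$$

We have $V_+'(t)=2(t-1)$ for $t\ge-2$. If $\mu_i\ge0$, the fourth-moment bound therefore gives $\nu(V_+'(y_i))\ge2\mu_i-C/\beta$. Thus

$$(\mu_i)_+\le C/\beta+\tfrac12\max_{j\sim i}(\mu_j)_+.$$

Iterating $R\ge2\log N$ times gives $\mu_i\le C/\beta$ within distance $2R$ of $B$. For sets $A$ of such sites, the sub-Gaussian bound gives $\nu\exp(\frac\beta4\sum_A(y_i-1)_+^2)\le C^{|A|}$. The same argument applies to $-y^-$, and Cauchy–Schwarz gives the bound for $z$.

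**Two inequalities for a tile.** Let $k_b(h)$ be the mean of $h(x_B)\ge0$ under rule $b$. For $b=\pm$, open the edges of $Q\setminus S$ using $u=x-y^b$. For a fixed edge set $\Pi$, let $\mathcal N_\Pi$ be the event that no open path avoiding $\Pi$ joins $B$ to a site adjacent to $Q^c$. Then

$$\mathbb E\big[h(x_B)\,e^{-2J\sum_{ij\in\Pi}|u_iu_j|}\,\mathbf 1_{\mathcal N_\Pi}\mid\mathcal F\big]\le k_b(h).\tag{A.7}$$

The exponential is at most the conditional probability that all of $\Pi$ is closed. So the left side is at most $\mathbb E[h(x_B)\mathbf 1_{\mathcal N_\emptyset}\mid\mathcal F]$. Swapping the clusters that meet $B$ replaces $x_B$ by $y_B^b$ and proves (A.7).

The density bound in Lemma A.1 and the Markov property give

$$\mathbb E\Big[h(x_B)\prod_{i\in\Gamma_B}c\,e^{-2\theta_1\beta V(x_i)}\Bigm|\mathcal F\Big]\le k_0(h).\tag{A.8}$$

Each factor in this product is at least $ce^{-\theta\zeta_i}$.

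For fixed rules and sets $\Pi$, these inequalities multiply across tiles by conditional independence. We use them through the following implication. If $Y\ge0$ satisfies $\mathbb E[h(x_{F_n})Y\mid\mathcal F]\le r_{a,n}(h\mid x_S)$ for all $h\ge0$, then

$$r_{a,n}(x_{F_n}\mid x_S)\ge\pi(x_{F_n}\mid x_S)\,\mathbb E[Y\mid x_{S\cup F_n}].\tag{A.9}$$

**The pattern determines a cut.** For each tile, let $a_B$ be the majority sign of $\tau$ on $\bar Q$. Let $s_B$ count the sign changes of $\tau$ and $\tau'$ in $\bar Q$.

The fields $\tau,\tau'$ agree on the ring $\bar Q\setminus Q$. Outside islands this holds because $x=x'$ on the ring. From a site in an island, walk along the ring until the first exit. Neither field changes on the way.

Apply isoperimetry to $\{\tau\ne a_B\}\cap\bar Q$ and to $\{\tau\ne\tau'\}\cap Q$. This gives

$$|\mathcal W^{a_B}\cap Q|\le|\mathcal L\cap Q|+Cs_B^{d/(d-1)}.$$

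For $1\le j\le R$, consider the edges of $\mathcal W^{a_B}\setminus S$ that join distance $j-1$ from $B$ to distance $j$. Let $\Pi_B$ be the smallest of these $R$ disjoint sets. Then $|\Pi_B|\le d|\mathcal W^{a_B}\cap Q|/R$.

If $\max_i|x_i|\le N$, the event $\mathcal N_{\Pi_B}$ holds for $b=a_B$. To see this, take a non-defect within distance $R$ of $B$ with $\sigma_i=\sigma_i'=b$. At this site and its neighbors, $bx'\le by^b\le1+z$, so (∗) applies. An open path from $B$, stopped at distance $R$, therefore satisfies the hypothesis of Lemma A.2(3). It is too long to lie in an island. It lies in $\mathcal W^b$ and must use $\Pi_B$.

**Total variation.** Let $\mathcal G_n$ be the event that $\max|x_i|\le N$, $\mathcal L=\emptyset$, and neither $F_1$ nor $O_1$ is crowded. Then $\Pr(\mathcal G_n^c)\le Ce^{-R}$. On $\mathcal G_n$, every tile has $a_B=a(x)$ and $\Pi_B=\emptyset$, and the majority on $O_1$ is $a(x)$.

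If the layer has $t_n$ tiles, (A.9) therefore applies to $Y=(1-2\delta)^{t_n}\mathbf 1\{\mathcal G_n,\,a(x)=a\}$. In the first layer, $S$ is empty and the majority on $O_1$ is $\mathcal F$-measurable. Averaging over $\mathcal F$ then gives (A.9) with $v_ar_{a,1}$ on the left.

The label $a(x)$ is determined by $x_{F_1}$. Multiplying over layers gives

$$\frac{q(x)}{\pi(x)}\ge\frac{v_{a(x)}r_{a(x)}(x)}{\pi(x)}\ge1-2N\delta-\sum_n\Pr(\mathcal G_n^c\mid x_{F_1\cup\dots\cup F_n}).$$

Since $\varepsilon=\pi((1-1/W)_+)$, the first bound follows.

**KL divergence.** Let $Y^0$ be the product over tiles of $\delta$ and the factors in (A.8). It satisfies (A.9), and $\log(1/Y^0)\le CN\log(1/\delta)+\theta\sum_i\zeta_i$. Jensen's inequality gives $\|\log_+W\|_{L^2(\pi)}\le C_*N\log(1/\delta)$. Now use $\log W\le(1-1/W)_+(1+\log_+W)$ and Cauchy–Schwarz.

**The second moment.** Let $\delta=N^{-2}$ and $R^d\ge L\log L$, and fix a small $\epsilon_0(d)$. Assign rule $0$ to tiles with $s_B>(\epsilon_0R)^{d-1}$. Assign rule $a_B$, with the cut $\Pi_B$, to the others. In these two cases, respectively,

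$$|\Gamma_B|+\log(1/\delta)\le C\epsilon_0^{1-d}s_B,\qquad |\Pi_B|\le C\big(|\mathcal L\cap Q|/R+\epsilon_0s_B\big).\tag{A.10}$$

Define $Y^a$ as the product of the pattern's weight, the probabilities of the assigned rules under $r_a$, and the factors multiplying $h$ in (A.7) and (A.8). The assignments depend only on the pattern. Summing over its possible values shows that $Y^a$ satisfies the hypothesis of (A.9).

Put $Y_n=(Y^{a(x)}+Y^0)/2$. By (A.9) and the inequalities of Jensen and Hölder,

$$W\le C_*\prod_n\mathbb E[Y_n^{-1}\mid x_{F_1\cup\dots\cup F_n}],\qquad \pi(W^2)\le C_*\max_n\mathbb EY_n^{-2D}.$$

The event $\max|x_i|>N$ has probability at most $e^{-cN^4}$, while $\mathbb E(Y^0)^{-4D}\le e^{CN\log N}$. Its contribution is negligible, so assume $\max|x_i|\le N$.

Let $k$ count the tiles with $a_B\ne a(x)$. If $F_1$ is not crowded, then $\tau=a(x)$ on at least $cN$ sites. By (A.2), at most $CLs$ sites have the other sign. Each of the $k$ boxes contains at least $R^d$ of them, so

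$$k\log(1/\delta)\le C\,\frac{L\log L}{R^d}\,s\le Cs.$$

This step is the source of the threshold. If $F_1$ is crowded, we use $k\log(1/\delta)\le CN\log N/R^d=o(N/R)$.

On a cut edge, $2J|u_iu_j|\le CJ+C\kappa(\zeta_i+\zeta_j)$. Use the pattern as the code in (A.6), with the sites of the chosen sets $\Pi_B$ and $\Gamma_B$. For small $\kappa$ and $R\ge J$, (A.10) gives

$$\log\frac1{Y_n}\le C(1+|\mathcal L|)+C(\epsilon_0J+\epsilon_0^{1-d})(s+s')+\theta\Xi+o(N/R)\,\mathbf 1\{F_1\text{ crowded}\}.$$

Choose $\epsilon_0$ small and then $J_0$ large, so that the coefficient of $s+s'$ is at most $\theta J$. Hölder's inequality with four factors and Lemma A.3 give $\mathbb EY_n^{-2D}\le C$. ∎

### A.4 Proof of Proposition 3

Let $x,x'$ be independent, take $\ell=\lceil\log N\rceil$, and work on the event $\mathcal S=\{x,x'\in\Omega_a\}$. We construct a path $X_0=x,\dots,X_{3N}=x'$ that changes at most one site per step. We also construct a random cost $\Psi$ such that, for all $t$ and all $G\ge0$,

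$$\mathbb E[G(X_t)e^{-\Psi}\mathbf 1_{\mathcal S}]\le\pi(G),\qquad \mathbb Ee^{3\Psi/2}\le N^{C_*}.\tag{A.11}$$

To see that this suffices, take $G=\sum_i(g-\pi(g\mid x_{\Lambda\setminus i}))^2$. Then $\pi(G)=N\mathcal E_P(g)$ and $|g(x)-g(x')|\le2\sum_t\sqrt{G(X_t)}$. Hölder's inequality with $\frac56=\frac12+\frac13$ gives

$$\|(g(x)-g(x'))\mathbf 1_{\mathcal S}\|_{6/5}\le N^{C_*}\sqrt{\mathcal E_P(g)}.$$

Averaging over $x'$ proves the proposition, since $\pi(\Omega_a)\ge c_*$.

**Step 1: remove large interfaces.** Let $\mathcal M=\{\tau\ne a\}$, so that $|\partial\mathcal M|=s$. Choose the origin, as a function of $\mathcal M$, so that each coordinate hyperplane through it contains at most $|\mathcal M|/L$ sites of $\mathcal M$. Visit $\Lambda$ in lexicographic order and reverse the sign of $x$ at each site of $\mathcal M$. Let $\mathcal M_t$ be the unvisited part of $\mathcal M$, and call the final field $x^\circ$.

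On each coordinate line, the visited sites form an arc starting at coordinate zero. Deleting this arc from $\mathcal M$ adds at most two boundary edges on the line. It adds none unless the line is partly visited and its zero site belongs to $\mathcal M$. In every direction but the first, at most $L^{d-2}$ lines are partly visited. Hence

$$|\partial\mathcal M_t|\le s+2|\mathcal M|/L+2d\min\{L^{d-2},|\mathcal M|/L\}.$$

Let $\iota$ indicate that $\Lambda$ is crowded. If $\iota=0$, then $|\mathcal M|\le.501N$, and (A.2) gives $2|\mathcal M|/L\le.502s$. The minimum is then at most

$$(L^{d-2})^{1/d}\big(Cs^{d/(d-1)}/L\big)^{(d-1)/d}\le CsL^{-1/d}.$$

In all cases, therefore, $|\partial\mathcal M_t|\le1.51s+CL^{d-1}\iota$.

The reversed set has boundary $\Delta=\partial\mathcal M\,\triangle\,\partial\mathcal M_t$. The reversal changes $\beta E$ by $4J\sum_{ij\in\Delta}x_ix_j$. On $\partial\mathcal M$ we have $x_ix_j<0$, so this change is at most

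$$4J\Big(|\partial\mathcal M_t|-s+\sum_{ij\in\Delta}\big||x_ix_j|-1\big|\Big).$$

Use $\big||x_ix_j|-1\big|\le.01+C(V(x_i)+V(x_j))$. Let $A$ be the set of endpoints of $\Delta$, and put $\phi=2|\eta|N^{-1}\sum_i(|x_i|+|x_i'|)$. Then

$$\log\frac{\pi(x)}{\pi(X_t)}\le\psi_t:=2.2Js+C\kappa\sum_{i\in A}\zeta_i+C_*L^{d-1}\iota+\phi.$$

For a fixed pattern, $x\mapsto X_t$ is a volume-preserving bijection. Each pattern thus contributes at most $\pi(G)$ to $\mathbb E[G(X_t)e^{-\psi_t}\mathbf 1_{\mathcal S}]$. The last $N$ steps of the path use the same construction for $x'$, run backwards from $x'^\circ$.

**Step 2: exchange the remaining fields.** We have $E(x^\circ)\le E(x)$, and likewise for $x'$. Hence

$$e^{-\phi}\pi(x)\pi(x')\le\pi(x^\circ)\pi(x'^\circ).\tag{A.12}$$

Both new fields have sign $a$ outside islands. Open edges using $u=x^\circ-x'^\circ$. By (∗) and Lemma A.2, each open cluster with more than one site lies in $\mathcal L$ or in one island.

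Fix a lexicographic order. Process the clusters in the order of their first sites. Within each cluster, exchange the two fields site by site in that order. The first field is $X_t$. Let $\Pi$ be the set of open edges leaving the exchanged set. It lies in a single cluster.

- If this cluster lies in $\mathcal L$, there are at most $2^{d|\mathcal L|}$ choices of $\Pi$ given the pattern. The two fields have equal signs there, so $2J|u_iu_j|\le C\kappa(\zeta_i+\zeta_j)$.
- If it lies in an island, each line has at most two edges leaving a lexicographic initial segment. So $\Pi$ is contained in a set of at most $2d\ell$ edges determined by the island and the current site. There are at most $N^2C^\ell\le N^C$ choices.

In either case, with $A$ now the set of endpoints of $\Pi$,

$$\psi_t:=\phi+2J\sum_{ij\in\Pi}|u_iu_j|\le\phi+CJ\log N+C\kappa\sum_{i\in A}\zeta_i.$$

Fix the pattern, $t$ and $\Pi$. Change variables to $(x^\circ,x'^\circ)$ using (A.12), and drop the constraint on the pattern. The two fields are now independent with law $\pi$.

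Closing $\Pi$ multiplies the joint density of fields and edges by $\prod_\Pi(1-p_e)/p_e\ge e^{-2J\sum_\Pi|u_iu_j|}$. The exchanged set is then a union of clusters, so exchanging it preserves the density. The combined map is injective, because reopening $\Pi$ recovers the original clusters and their order. Each pair of a pattern and a set $\Pi$ therefore contributes at most $\pi(G)$ to $\mathbb E[G(X_t)e^{-\psi_t}\mathbf 1_{\mathcal S}]$.

**Step 3: sum the costs.** Use codes $\alpha=(\text{pattern},t,\Pi)$, with $\Pi=\emptyset$ outside Step 2. They admit weights $w_\alpha\ge N^{-C}e^{-C|\mathcal L|}$. In every step, $|A|\le C(|\mathcal L|+\log N+L^{d-1}\iota)$. By (A.6), $\psi_t+\log(1/w_\alpha)$ is at most

$$\Psi:=C_*\log N+\big[C|\mathcal L|+2.2J\max(s,s')\big]+C\kappa\Xi+C_*L^{d-1}\iota+\phi.$$

Summing over codes proves the first part of (A.11).

For the second part, apply Hölder's inequality with exponent $12/11$ to the bracket and exponent $36$ to each of the last three terms. Lemma A.3 controls the bracket, since $2.2\cdot\frac32\cdot\frac{12}{11}=3.6$. The other three moments are bounded because $\kappa$ is small, $\Pr(\iota=1)\le e^{-cN/\log N}$, and $\phi$ has bounded exponential moments. ∎

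### A.5 Proof of Theorem 2 and the upper bounds in Theorem 1

Let $\mu=\min(\pi,q)$. The accepted flux of $M_q$ is $\min\{\pi(x)q(y),\pi(y)q(x)\}\ge\mu(x)\mu(y)$. Hence

$$\mathcal E_{M_q}(g)\ge\tfrac12\iint(g(x)-g(y))^2\,d\mu\,d\mu.\tag{A.13}$$

By Jensen's inequality, the normalized $\mu$-means of $g$ on the two phases differ by at most $\rho^{-1}\sqrt{\mathcal E_{M_q}(g)}$. Each differs from the corresponding $\pi$-mean by at most $\rho^{-1}\|g-\hat g\|_1$. Proposition 3 therefore gives

$$\|g-\pi(g)\|_{6/5}\le N^{C_*}\rho^{-1}\sqrt{\mathcal E_{H_\lambda}(g)}.\tag{A.14}$$

With (A.1), this proves the first claim of Theorem 2.

If $\varepsilon\le1/N$, then $\rho\ge c_*$. Let $\bar g$ be the normalized $\mu$-mean of $g$, so that $\|g-\bar g\|_{6/5}\le3\|g-\pi(g)\|_{6/5}$. Split $\pi=\mu+(\pi-\mu)$. Using (A.13) and $\|1-\mu/\pi\|_6\le\varepsilon^{1/6}$, we get

$$|\operatorname{Cov}_\pi(f,g)|\le\sqrt{\frac{\operatorname{Var}_\pi f\;\mathcal E_{H_\lambda}(g)}{\lambda(1-\varepsilon)}}+2\varepsilon^{1/6}\|g-\bar g\|_{6/5}.$$

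Equations (A.14) and (A.1) prove the second claim.

For Theorem 1(a), use the triangular transport of $\pi$ itself. For Theorem 1(c), apply Proposition 4 with $R=\lceil C_*\log N\rceil$ and $\delta=N^{-C_*}$ for a large $C_*$, and then Theorem 2.

For Theorem 1(b), take $R=\lceil(L\log L)^{1/d}\rceil$ and $\delta=N^{-2}$. By Proposition 4, $W\to1$ in $\pi$-probability and $W$ is bounded in $L^2(\pi)$. Thus $\pi|W-1|\to0$, and $\chi^2(\pi\|q)=\pi(W)-1\to0$. The accepted flux equals $\pi(x)\pi(y)/\max\{W(x),W(y)\}$, so Cauchy–Schwarz gives

$$\operatorname{Cov}_\pi(f,g)^2\le\mathcal E_{M_q}(g)\big(\operatorname{Var}_\pi f+4\pi|W-1|\big).$$

Equation (A.1) completes the proof. ∎

### A.6 The lower bounds in Theorem 1

By (A.1) and (3), every event $A$ satisfies

$$\overline{\operatorname{avar}}(H)\ge\frac{2\pi(A)^2\pi(A^c)^2}{\mathcal E_H(\mathbf 1_A)}-1,\qquad \mathcal E_M(\mathbf 1_A)\le\sum_ar_a(A).\tag{A.15}$$

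Suppose $r$ has radius $R$, and each $G_i\in[-1,1]$ depends on the field within distance $CR$ of $i$. Hoeffding's inequality for dependency graphs (Janson, 2004) gives, for $G=N^{-1}\sum_iG_i$,

$$r(|G-r(G)|\ge t)\le2\exp(-ct^2N/R^d).\tag{A.16}$$

A distribution of radius $R$ also has every larger radius. In parts (b) and (c), we may therefore take $R$ equal to the stated bound, rounded down, with a small prefactor $c_1$.

**Part (a).** Let $A=\{\bar\sigma\ge\frac14\}$ if $r_1(\bar\sigma)\le0$, and $A=\{\bar\sigma\le-\frac14\}$ otherwise. Then $r_1(A)\le2e^{-c(L/R)^d}$, and $\pi(A),\pi(A^c)\ge c_*$. A single-site update can enter or leave $A$ only from $|\bar\sigma|\le\frac12$. Thus (A.5) gives $\mathcal E_P(\mathbf 1_A)\le e^{-cL^{d-1}}$. Apply (A.15).

**Part (b).** Divide the torus into $m$ parallel slabs of nearly equal width. Take $m=2$ for two components and $m=\lceil\log_2N\rceil+1$ otherwise. In each slab, place $n\ge cN/(mR^d)$ cubes of odd side $R$ or $R+1$, with all mutual distances greater than $2R$. Their majority signs are independent under each component. For $\omega\in\{+,-\}^m$, let $A_\omega$ be the event that, for all $j$, every cube in slab $j$ has majority $\omega_j$.

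By Lemma A.3 with $\ell=\lceil\log N\rceil$, each constant $\omega$ has $\pi_0(A_\omega)\to\frac12$. By Markov's inequality, the sum of $|x_ix_j|$ over edges between slabs is at most $CmL^{d-1}$ with probability at least $.9$. On this event, reversing the signs in any collection of slabs reduces the density by a factor of at most $e^{CJmL^{d-1}}$. Lemma A.1 now gives, for every $\omega$,

$$\pi(A_\omega)\ge e^{-C_*mL^{d-1}},\qquad\pi(A_\omega^c)\ge c_*.\tag{A.17}$$

For constant $\omega$, it gives $\pi(A_\omega)\ge c_*$.

*Two components.* Here $n\ge cc_1^{-d}L^{d-1}/\log L$. If $A_{++}$ or $A_{--}$ has mass at most $e^{-\sqrt n}$ under both components, (A.15) finishes the proof.

Otherwise, some component gives $A_{++}$ mass greater than $e^{-\sqrt n}$. Under this component, the probabilities of a minus majority in the cubes sum to at most $\sqrt n$. By the arithmetic–geometric mean inequality, all cubes of a given slab have minus majority with probability at most $n^{-n/2}$. The *other* component must therefore give $A_{--}$ mass greater than $e^{-\sqrt n}$, and the mirrored bound holds for it. Hence

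$$r_1(A_{+-})+r_2(A_{+-})\le2n^{-n/2}\le\exp(-cc_1^{-d}L^{d-1}).$$

For small $c_1$, (A.15) and (A.17) prove the claim.

*At most $N$ components.* Under one component, the probabilities that a slab has all majorities plus and all majorities minus have product at most $4^{-n}$. So each component gives mass greater than $2^{-n}$ to at most one $A_\omega$. Since $2^m>N$, some $\omega$ has $\sum_ar_a(A_\omega)\le N2^{-n}$. Now $n\ge cc_1^{-d}mL^{d-1}$, and (A.15) and (A.17) again apply.

**Part (c).** Let $\varphi_i=|x_i|/(1+|x_i|)$. We first show that, for $i\ne j$,

$$\operatorname{Cov}_{\pi_0}(\varphi_i,\varphi_j)\ge e^{-C_*\operatorname{dist}(i,j)}.\tag{A.18}$$

Take independent $x,x'\sim\pi_0$, and put $u=x-x'$ and $\tilde u=x+x'$. Given $|u|$ and $|\tilde u|$, their signs are independent zero-field Ising models with couplings $J|u_ku_l|$ and $J|\tilde u_k\tilde u_l|$. Moreover,

$$\varphi_i(x)-\varphi_i(x')=\operatorname{sign}(u_i\tilde u_i)\Delta_i,\qquad \Delta_i=\frac{\min(|u_i|,|\tilde u_i|)}{(1+|x_i|)(1+|x_i'|)},$$

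and $\Delta_i$ depends only on $|u_i|,|\tilde u_i|$. By Griffiths' inequality, deleting all edges outside a shortest path from $i$ to $j$ can only reduce the sign correlations. The covariance is therefore at least

$$\tfrac12\,\mathbb E\Big[\Delta_i\Delta_j\prod_{kl\in\text{path}}\tanh(J|u_ku_l|)\tanh(J|\tilde u_k\tilde u_l|)\Big].$$

By Lemma A.1, the logarithm of each factor has mean at least $-C_*$. Jensen's inequality proves (A.18).

For small $c_1$, the covariance at $j=i+(2R+1)e_1$ is at least $\gamma=L^{-1/8}$. Under a component $r$ it is zero. For each $i$, we can therefore choose $G_i\in\{\pm\varphi_i,\pm\varphi_j,\pm\varphi_i\varphi_j\}$ with $\pi_0(G_i)-r(G_i)\ge\gamma/3$. Let $G$ be their average and $A_r=\{G\ge\pi_0(G)-\gamma/6\}$. By (A.16), $r(A_r)\le e^{-L}$.

To control $G$ under $\pi_0$, apply Proposition 4 at $\eta=0$, with scale $R_1=\lceil L^{1/4}\rceil$ and $\delta=e^{-R_1}/N$. The even function $G$ has the same law under the two mirrored components. Equation (A.16) and the total variation bound give $\pi_0(A_r^c)\le Ce^{-L^{1/4}}$.

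Put $A=\bigcap_aA_{r_a}$. By stationarity, (3) and Lemma A.1, the probability that $M$ moves at all is at most

$$\pi(A^c)+\sum_ar_a(A)\le e^{-L^{1/4}/3}.$$

Apply (A.15) to $\{\bar\sigma\ge\frac14\}$, and bound the contribution of $P$ as in part (a). This gives $\overline{\operatorname{avar}}(H_\lambda)\ge\exp(L^{1/5})$. ∎
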